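\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\textsf{GeoCo}}

\title{GeoCo: Distributed Learning with Compression\\ at the Cost of Heterogeneity, not Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uplink communication in distributed learning can be reduced by compressing messages, and by exploiting a shared dataset that resembles the private ones. Existing methods do not obtain both gains in full. We show that this is possible. Consider $n$ clients with $\mu$-strongly convex, $L$-smooth functions whose Hessians are within $\delta$ of the Hessian of a shared function. With any independent unbiased compressors of variance $\omega$, our algorithm \alg{} needs
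\[
\tO\Big(\Big(\big(1+\tfrac{\omega}{\sqrt n}\big)\sqrt{\delta/\mu}+\omega\Big)\log\epsilon^{-1}\Big)
\]
rounds in expectation. This is the complexity of \textsf{ADIANA} with $L$ replaced by $\delta$; the constant $L$ survives only inside logarithms. The best previous bound in terms of $\delta$ had the factor $1+\sqrt\omega+\omega/n^{1/4}$ in place of $1+\omega/\sqrt n$. The functions need not be quadratic, and no Lipschitz or self-concordance condition is placed on their Hessians. The main idea is to let the shared function determine the geometry in which the clients compress.
\end{abstract}

\section{Introduction}

In federated learning, many clients train one model through a server, and the messages they upload are usually the scarce resource. Two standard remedies are to compress these messages and to compute more between them. The algorithm \textsf{LoCoDL} of Condat, Maranjyan and Richt\'arik \cite{locodl} combines the two for arbitrary unbiased compressors. It has an unusual feature: all clients know a common function $g$, for instance the loss on a shared dataset, and they use it to maintain an anchor for compression. Only the smoothness and strong convexity of $g$ enter the analysis. The resulting bound is never better than that of \textsf{ADIANA} \cite{adiana,he}, which uses neither local training nor a shared function.

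We ask how much a shared function can save. In our algorithm \alg, it tells the clients in which directions compression errors are harmless. Communication is then governed by the curvature that the shared function fails to explain, and compression remains as effective as in the classical setting.

\subsection{Problem and Motivation}\label{sec:problem}

We consider
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where $f_i$ is private to client $i$. A reference function $\phi$, and the constants below, are known to all machines.

\begin{assumption}[functions]\label{ass:f}
The functions $f_i$ and $\phi$ are twice continuously differentiable. For some $0<\mu\le\delta\le L$, and for all $i$ and $x$,
\[
\mu I\preceq\nabla^2f_i(x)\preceq\nabla^2\phi(x)\preceq LI,
\qquad
\nabla^2\phi(x)\preceq2\nabla^2f(x)+2\delta I .
\]
We write $x^\star$ for the solution of \eqref{eq:problem}, and set $\kappa:=L/\mu$ and $\kappa_\delta:=\delta/\mu$.
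\end{assumption}

This covers four situations with smooth, strongly convex clients.

\noindent$\bullet$ \emph{No side information.} Take $\phi=\frac L2\|\cdot\|^2$ and $\delta=L$.

\noindent$\bullet$ \emph{A shared term in the objective.} For the problem $\min\frac1n\sum_i\bar f_i+g$ of \cite{locodl}, suppose that $0\preceq\nabla^2\bar f_i\preceq\nabla^2g+\delta I$. Take $f_i=\bar f_i+g$ and $\phi=2g+\frac\delta2\|\cdot\|^2$. The condition is one-sided, so the Hessians of two clients may differ by much more than $\delta$.

\noindent$\bullet$ \emph{A representative shared dataset.} If a known function $g$ satisfies $\|\nabla^2f_i-\nabla^2g\|\le\delta$ for all $i$, take $\phi=g+\frac\delta2\|\cdot\|^2$. For identically distributed data, such a $\delta$ decreases as the sample sizes grow \cite{dane,spag}.

\noindent$\bullet$ \emph{Hessian similarity with a master node.} If $\|\nabla^2f_i-\nabla^2f\|\le\delta/2$ for all $i$ and the server holds $f_1$, take $g=f_1$ above. Here only the server knows $\phi$; see Section~\ref{sec:server}.

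\subsection{State of the Art}

As in \cite{locodl}, the cost of interest is the uplink communication. Table~\ref{tab} collects the bounds.

\textbf{Compression.} \textsf{DIANA} \cite{diana} converges linearly with unbiased compressors. Its accelerated version \textsf{ADIANA} needs $\tO((1+\omega/\sqrt n)\sqrt\kappa+\omega)$ rounds, and He, Huang and Yuan \cite{he} proved a matching lower bound for linear-spanning methods. \textsf{LoCoDL} reaches this bound for $\omega=\Theta(n)$, and \textsf{BiCoLoR} \cite{bicolor} adds downlink compression. Safaryan, Hanzely and Richt\'arik \cite{safaryan} compress in the metric of a fixed smoothness matrix. Their idea is the quadratic precursor of our construction.

\textbf{Similarity.} Following \textsf{DANE} \cite{dane}, it is now known that $\tO(\sqrt{\kappa_\delta})$ uncompressed rounds suffice \cite{kovalev}, which matches the lower bound of \cite{arjevani}. With client sampling, $\tO(n+n^{3/4}\sqrt{\kappa_\delta})$ vectors suffice in total \cite{khaled,lin}. Lin et al.\ \cite{lin} showed that this is tight when similarity holds only on average over the clients, and left open the case where it holds for each client. Similarity can also be viewed as relative smoothness \cite{bauschke,lu}. The variance-reduced methods of \cite{dragomir,traore} take this view, but need an additional gain function that controls how the geometry varies.

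\textbf{Combining the two.} The best bound we know is that of \textsf{OLGA}, due to Bylinkin and Beznosikov \cite{olga}, which improves on \cite{pillars}. Its uplink cost decreases as $n^{-1/4}$, against $n^{-1/2}$ for \textsf{ADIANA}. Its guarantee is therefore no better than that of \textsf{ADIANA} unless $\delta<L/\sqrt n$.

\begin{table}[t]
\centering\small
\caption{Uplink complexity with independent compressors in $\mathbb U(\omega)$, without logarithmic factors. The last column uses the best \texttt{rand}-$k$ compressors. The methods of \cite{kovalev,olga} also allow nonconvex $f_i$.\label{tab}}
\medskip
\begin{tabular}{lcc}
\toprule
Algorithm & rounds & reals per client\\
\midrule
\textsf{LoCoDL} \cite{locodl} & $(1+\sqrt\omega+\frac{\omega}{\sqrt n})\sqrt\kappa+\omega(1+\frac\omega n)$ & $(\sqrt d+\frac d{\sqrt n})\sqrt\kappa+d$\\[3pt]
\textsf{ADIANA} \cite{adiana,he} & $(1+\frac{\omega}{\sqrt n})\sqrt\kappa+\omega$ & $(1+\frac d{\sqrt n})\sqrt\kappa+d$\\[3pt]
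Gradient sliding \cite{kovalev} & $\sqrt{\kappa_\delta}$ \ (for $\omega=0$) & $d\sqrt{\kappa_\delta}$\\[3pt]
\textsf{OLGA} \cite{olga} & $(1+\sqrt\omega+\frac{\omega}{n^{1/4}})\sqrt{\kappa_\delta}+\omega$ & $(\sqrt d+\frac d{n^{1/4}})\sqrt{\kappa_\delta}+d$\\[3pt]
\alg{} (this paper) & $(1+\frac{\omega}{\sqrt n})\sqrt{\kappa_\delta}+\omega$ & $(1+\frac d{\sqrt n})\sqrt{\kappa_\delta}+d$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A General Class of Unbiased Random Compressors}

A random map $\mathcal C:\mathbb R^d\to\mathbb R^d$ belongs to $\mathbb U(\omega)$ if $\E\,\mathcal C(v)=v$ and $\E\|\mathcal C(v)-v\|^2\le\omega\|v\|^2$ for all $v$. For example, \texttt{rand}-$k$ sends $k$ reals and has $\omega=d/k-1$.

\begin{assumption}[communication]\label{ass:c}
In round $t$, client $i$ uploads $\mathcal C_i^t(v)$ for one vector $v$ of its choice, and nothing else. The compressors $\mathcal C_i^t\in\mathbb U(\omega)$ are mutually independent over $i$ and $t$. Each client shares a source of randomness with the server.
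\end{assumption}

Local computation is not counted. In particular, integrals and convex minimizations involving a known function are taken to be exact.

\subsection{Challenge and Contributions}

The question is the following. \emph{Can $L$ be replaced by $\delta$ in the complexity of compressed optimization, for all compressors in $\mathbb U(\omega)$, with no loss in $\omega$ or $n$?}

Theorem~\ref{thm} shows that it can, up to logarithms. The bound is at least as good as every other entry of Table~\ref{tab}. For $\delta=L/\sqrt n$ and $n\le d^2$, its leading term in reals is smaller than all of them by a factor of at least $n^{1/4}$.

The difficulty is that the Hessians may rotate and change scale arbitrarily fast, so the Hessian at one point is not a valid metric for compression. Our main technical contribution, Lemmas~\ref{lem:uniform} to~\ref{lem:grad}, is a dimension-free way to estimate a gradient from compressed messages, with an error measured by the Bregman divergence of a known non-quadratic function.

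\section{Proposed Algorithm \alg}

We write $D_F(y,x):=F(y)-F(x)-\ip{\nabla F(x)}{y-x}$. The symbol $G$ denotes a standard Gaussian vector in $\mathbb R^d$.

\subsection{Principle: Compressing in the Geometry of the Shared Function}

\textbf{Why gradient differences are too large.} Take two quadratic clients with Hessians
\[
\begin{pmatrix}L&\pm\delta\\ \pm\delta&2\delta^2/L\end{pmatrix}.
\]
A unit move along the second axis has Bregman divergence $\delta^2/L$, but it changes each gradient by at least $\delta$. The ratio of squared gradient difference to divergence, which controls variance-reduced methods, is thus of order $L$ and not $\delta$. The large component lies along the first axis, where curvature is high and errors do little harm. A compressor may, however, spread this error to the second axis. For quadratics, a change of variables prevents this.

\textbf{Radial averaging.} For general functions, a gradient difference comes from the curvature along a whole segment, and that curvature may be absent at the endpoint. We restore it by modifying the objective slightly. Let $t_0:=1/(2\kappa)$, $\Lambda:=2\log(2\kappa)\ge 1$, and
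\begin{equation}\label{eq:R}
(\R\ell)(x):=\frac{17}{16}\,\ell(x)+\frac1{16\Lambda}\int_{t_0}^{1-t_0}\frac{\ell(tx)}{t^2(1-t)}\,dt .
\end{equation}
Given an anchor $w$ and control variates $u_i\approx\nabla f_i(w)$ with average $\bar u$, in the manner of \textsf{SVRG} \cite{svrg}, define
\begin{equation}\label{eq:h}
h_i:=\R\big(D_{f_i}(w+\cdot\,,w)\big),\quad h:=\frac1n\sum_ih_i,\quad
\varphi:=\R\big(D_\phi(w+\cdot\,,w)\big),\quad S:=\ip{\bar u}{\cdot}+h .
\end{equation}
The function $S$ is a surrogate for $f(w+\cdot)-f(w)$.

\textbf{Shaping the noise.} At a point $x$, every machine can form $\Psi:=\R\big(D_\varphi(x+\cdot\,,x)\big)$ and its convex conjugate $\psi:=\Psi^*$. For $r>0$, let
\begin{equation}\label{eq:A}
\|\zeta\|_r:=\max_{\Psi(v)\le r}|\ip\zeta v|,\qquad
A_r:=\operatorname*{argmin}_{A\succ0}\Big\{\E\,\psi(AG)-\frac rd\log\det A\Big\}.
\end{equation}
The norm measures the harm done by a gradient error. The matrix $A_r$ describes a large Gaussian noise that is still harmless; it is a version of the $\ell$-position of convex geometry \cite{pisier}. Clients apply $A_r^{-1}$ before compressing, and then a random rotation, as in \cite{suresh}.

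\textbf{Combining the ideas.} Relative to the shared function, a proximal subproblem with parameter of order $\delta$ has condition number $2$. Mirror descent therefore solves it with logarithmically many gradient estimates. We remove most of the bias of the result by multilevel Monte Carlo and feed it to an accelerated method, following Asi et al.\ \cite{asi}. An outer Catalyst loop \cite{catalyst} balances this work against the cost of moving the anchor.

\subsection{Description of \alg}\label{sec:desc}

Let $\lambda:=3\delta$ and $H:=\varphi+\frac\lambda2\|\cdot\|^2$. The algorithm uses four routines. Their accuracy parameter is $\eta\in(0,1/2]$, and $\beta_0$ is a failure probability fixed in Theorem~\ref{thm}.

\medskip\noindent\textbf{Tracking} vectors $v_i$ by vectors $u_i$ for $N$ rounds means repeating $N$ times the \textsf{DIANA} update
$u_i\leftarrow u_i+\frac1{1+\omega}\mathcal C_i^t(v_i-u_i)$,
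while the server updates the average. Each round multiplies the mean squared error by at most $\omega/(1+\omega)$, so
\begin{equation}\label{eq:track}
\E\|u_i^{\rm new}-v_i\|^2\le\exp\big(-N/(1+\omega)\big)\,\|u_i^{\rm old}-v_i\|^2 .
\end{equation}

\noindent\textbf{\textsc{Grad}$(x,\eta)$} estimates $\xi:=\nabla h(x)$, the average of the vectors $\xi_i:=\nabla h_i(x)$. If $x=0$, it returns $0$. If $\eta\le1/n$, it tracks the $\xi_i$ by temporary vectors, started at zero, for $\lceil(1+\omega)\log\frac{18\kappa}{\eta\beta_0}\rceil$ rounds, and returns their average. Otherwise it proceeds as follows.
\begin{enumerate}
\item A \emph{sample at level $r$} takes one round. Client $i$ uploads $\mathcal C_i^t(O_iA_r^{-1}\xi_i)$, where $O_i$ is a fresh Haar orthogonal matrix known to the server. The sample is
$\frac1n\sum_iA_rO_i^\top\mathcal C_i^t(O_iA_r^{-1}\xi_i)$.
\item An \emph{estimate at level $r$} is the average of $N:=1+\lceil C\Lambda^2\omega/(n\eta)\rceil$ samples, where $C$ is a large universal constant.
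\item For $j=0,\dots,\bar\jmath:=\lceil\log_2(2\kappa)\rceil$, the server collects $J:=\lceil8\log\frac{\bar\jmath+1}{\beta_0}\rceil$ estimates at level $r_j:=2^{j-2}\eta\mu\|x\|^2$. Let $\mathcal S_j$ be the set of vectors that are within $\|\cdot\|_{r_j}$-distance $r_j/10$ of more than half of them.
\item The output is a point of $\bigcap_{k\ge j}\mathcal S_k$, for the smallest $j\le\bar\jmath$ that makes this set nonempty. If there is no such $j$, the output is $0$.
\end{enumerate}
Steps 3 and 4 combine the median trick \cite{ny} with Lepski's selection rule \cite{lepski}. The latter is needed because the server does not know $h(x)$.

\medskip\noindent\textbf{\textsc{Prox}$(c,\eta)$} approximates
\[
p(c):=\operatorname*{argmin}_x\Big\{S(x)+\frac\lambda2\|x-c\|^2\Big\}.
\]
It starts from $x=0$, repeats the following step $\lceil8\log(30\kappa/\eta)\rceil$ times, and returns $x$:
\[
\hat\xi:=\textsc{Grad}\Big(x,\frac\eta{216\Lambda}\Big),\qquad
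x\leftarrow\operatorname*{argmin}_y\big\{\ip{\bar u+\hat\xi+\lambda(x-c)}y+2D_H(y,x)\big\}.
\]

\noindent\textbf{\textsc{Debias}$(c,\eta)$} sets $m:=\lceil\log_2(1/\eta)\rceil$ and $\eta_k:=2^{-k}\eta/(14m)$. It draws $j\in\{1,\dots,m\}$ with probability $2^{-j}$, and $j=0$ with the remaining probability. It computes $p^{(k)}:=\textsc{Prox}(c,\eta_k)$ for $k=0,\dots,j$, in this order. It returns $p^{(0)}+2^j(p^{(j)}-p^{(j-1)})$ if $j\ge1$, and $p^{(0)}$ if $j=0$.

\medskip
Algorithm~\ref{alg:epoch} uses these routines to move the anchor once. Algorithm~\ref{alg:main} is the complete method.

\begin{algorithm}[h]
\caption{\textsc{Epoch}$(w,u_1,\dots,u_n)$}\label{alg:epoch}
\begin{algorithmic}[1]
\STATE define $h_i,\varphi,S$ by \eqref{eq:h}; set $T:=\lceil16\sqrt{\lambda/\mu}\,\rceil$ and $y_0:=z_0:=0$
\FOR{$t=1,\dots,T$}
\STATE $c_t:=\frac{t-1}{t+1}\,y_{t-1}+\frac2{t+1}\,z_{t-1}$
\STATE $y_t:=\textsc{Debias}\big(c_t,\frac1{85T}\big)$ and $z_t:=z_{t-1}-\frac t4(c_t-y_t)$
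\ENDFOR
\STATE draw $\tau\in\{1,\dots,T\}$ with probability proportional to $\tau$
\STATE $w\leftarrow w+\textsc{Prox}(c_\tau,10^{-3}\kappa^{-3})$
\STATE track $\nabla f_i(w)$ by $u_i$ for $\lceil(1+\omega)\log(10^3\kappa^2)\rceil$ rounds
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{input:} $x^0\in\mathbb R^d$, number of iterations $K$
\STATE $\sigma:=\delta/n$, \ $q:=\sqrt{\mu/(\mu+\sigma)}$, \ $v^0:=x^0$, \ $u_i:=0$
\FOR{$k=0,\dots,K-1$}
\STATE $c^k:=(x^k+qv^k)/(1+q)$, \ $w:=x^k$, \ $u_i\leftarrow u_i+\sigma(w-c^k)$
\STATE run $\lceil\log_2(5000\kappa^2/q^4)\rceil$ epochs on $(w,u_1,\dots,u_n)$, with $\frac\sigma2\|\cdot-c^k\|^2$ added to $\phi$ and to every $f_i$, and with $\sigma$ added to $\mu$, $\delta$ and $L$
\STATE $x^{k+1}:=w$, \ $v^{k+1}:=x^k+(x^{k+1}-x^k)/q$, \ $u_i\leftarrow u_i-\sigma(w-c^k)$
\ENDFOR
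\end{algorithmic}
\end{algorithm}

\section{Convergence and Complexity of \alg}

In this section, $\tO$ hides a universal polynomial in $\log(2\kappa)$, $\log\beta^{-1}$ and $\log\log(3/\epsilon)$. It hides no dependence on $d$, $n$ or $\omega$.

\begin{theorem}[complexity of \alg]\label{thm}
Let Assumptions~\ref{ass:f} and~\ref{ass:c} hold, and let $\epsilon,\beta\in(0,1/2]$. Run \alg{} with $K=\lceil\frac2q\log\frac8{q^2\epsilon\beta}\rceil$, and with $\beta_0$ equal to $\beta/2$ divided by the largest possible number of calls to \textsc{Grad}. Then, with probability at least $1-\beta$,
\[
\|x^K-x^\star\|^2\le\epsilon R_0^2,\qquad\text{where}\quad
R_0^2:=\|x^0-x^\star\|^2+\frac1{nL^2}\sum_{i=1}^n\|\nabla f_i(x^0)\|^2 .
\]
The expected number of rounds is
\begin{equation}\label{eq:main}
\tO\left(\left(\Big(1+\frac\omega{\sqrt n}\Big)\sqrt{\kappa_\delta}+\omega\right)\log\epsilon^{-1}\right),
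\end{equation}
and the server broadcasts $\tO(\sqrt{\kappa_\delta}\log\epsilon^{-1})$ vectors of $\mathbb R^d$ in total.
\end{theorem}

The proof is in Appendix~\ref{app}. Substituting $\omega=d-1$ gives the complexity in reals.

\begin{corollary}\label{cor}
With independent \emph{\texttt{rand}}-$1$ compressors, the expected number of reals uploaded by each client is
\[
\tO\left(\left(\sqrt{\kappa_\delta}+\frac{d\sqrt{\kappa_\delta}}{\sqrt n}+d\right)\log\epsilon^{-1}\right).
\]
\end{corollary}

Every client sends one real per round, so this also bounds the uplink time of a synchronous system. For $n\le d^2$ there are two regimes.

1.\ If $n\le\kappa_\delta$, the cost is $\tO(d\sqrt{\kappa_\delta/n}\,\log\epsilon^{-1})$. This improves on \textsf{OLGA} by a factor $n^{1/4}$, and on \textsf{ADIANA} by a factor $\sqrt{L/\delta}$.

2.\ If $n\ge\kappa_\delta$, the cost is $\tO(d\log\epsilon^{-1})$, the equivalent of polylogarithmically many full vectors per client. The earlier bounds reach this level only for $n\ge\min(\kappa,\kappa_\delta^2)$.

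The classical problem with condition number $\kappa_\delta$ is the special case $\phi=\frac\delta2\|\cdot\|^2$. A polynomial improvement of \eqref{eq:main} would therefore improve on \textsf{ADIANA} in the classical setting, where \eqref{eq:main} coincides with the lower bound of \cite{he} up to logarithms. That lower bound is proved for linear-spanning methods, a class that does not contain \alg. We do not prove a new lower bound.

\subsection{The Case Where Only the Server Knows $\phi$}\label{sec:server}

The clients use $\phi$ only to compute the matrices $A_r$. If the server broadcasts these matrices, the uplink bounds hold unchanged. This covers the setting of \cite{olga} with strongly convex clients, at the price of a larger downlink.

The matrices are not needed for the compressor that returns $v/\pi$ with probability $\pi$ and $0$ otherwise, since it commutes with linear maps. It has $\omega=1/\pi-1$. With $\pi=1/\sqrt n$, \alg{} uploads $\tO((n+\sqrt{n\kappa_\delta})\log\epsilon^{-1})$ vectors in total within $\tO((\sqrt n+\sqrt{\kappa_\delta})\log\epsilon^{-1})$ rounds, both in expectation. So the factor $n^{3/4}$ of \cite{khaled,lin} is not needed when every client is strongly convex and individually similar to the average.

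\section{Conclusion}

A function shared by the clients can supply the geometry for compression as well as an anchor. Used in this way, it replaces smoothness by heterogeneity in the best known complexity of compressed optimization, for all independent unbiased compressors. The result concerns communication only. The constants and logarithmic factors are large, computing $A_r$ is expensive, and we make no claim of practical performance. It remains open whether a cheaper method attains the same bound, and whether the bound can be reached when the clients resemble each other but neither a shared function nor a server-side function is available.

\appendix
\section{Proof of Theorem~\ref{thm}}\label{app}

In the lemmas, $\tO$ hides a universal polynomial in $\log(2\kappa)$, $\log\eta^{-1}$ and $\log\beta_0^{-1}$.

\subsection{Radial Averaging}

Let $\mathcal Q$ be the set of $C^2$ functions $\ell$ with $\ell(0)=0$, $\nabla\ell(0)=0$ and $aI\preceq\nabla^2\ell\preceq\kappa aI$ for some $a>0$. Differentiating \eqref{eq:R} twice gives
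\[
\nabla^2\R\ell(x)=\frac{17}{16}\nabla^2\ell(x)+\frac1{16\Lambda}\int_{t_0}^{1-t_0}\nabla^2\ell(tx)\,\frac{dt}{1-t}.
\]
Since $\int_{t_0}^{1-t_0}\frac{dt}{t(1-t)}\le\Lambda$, the total weight in this formula lies in $[1,9/8]$. Thus $\R$ maps $\mathcal Q$ to itself, preserves inequalities between Hessians that hold everywhere, and satisfies $\nabla^2\R\ell\succeq\nabla^2\ell$. In particular,
\begin{equation}\label{eq:hess}
\mu I\preceq\nabla^2h_i\preceq\nabla^2\varphi\preceq\tfrac98LI,\qquad
\nabla^2\varphi\preceq2\nabla^2h+\tfrac94\delta I .
\end{equation}
Convexity gives $0\le\ell(tx)\le t\ell(x)$ for $t\in[0,1]$, and hence
\begin{equation}\label{eq:sandwich}
\tfrac{17}{16}\,\ell\le\R\ell\le\tfrac98\,\ell .
\end{equation}

\begin{lemma}\label{lem:self}
For $\ell\in\mathcal Q$ and $x,u\in\mathbb R^d$, both $\ip{\nabla\ell(x)}u^2$ and $\ip{\nabla\R\ell(x)}u^2$ are at most $23\Lambda\,\ell(x)\,u^\top\nabla^2\R\ell(x)u$.
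\end{lemma}

\begin{proof}
Put $B_s:=\nabla^2\ell(sx)$ and $I_1:=\int_0^1|x^\top B_su|\,ds$. For $t\in[0,1]$ we have $|\ip{\nabla\ell(tx)}u|\le I_1$. The vector $\nabla\R\ell(x)$ is a nonnegative combination of the vectors $\nabla\ell(tx)$ with total weight at most $9/8$. So it suffices to bound $(\frac98I_1)^2$.

The intervals $[0,t_0]$ and $[1-t_0,1]$ have total length $1/\kappa$. Their contribution to $I_1$ is at most
\[
a\|x\|\|u\|\le\sqrt{2\ell(x)\,u^\top B_1u}.
\]
Let $I_2:=\int_{t_0}^{1-t_0}u^\top B_su\,\frac{ds}{1-s}$. Taylor's formula reads $\ell(x)=\int_0^1(1-s)x^\top B_sx\,ds$. By Cauchy--Schwarz, the middle interval therefore contributes at most $\sqrt{\ell(x)I_2}$. One more use of Cauchy--Schwarz gives
\[
I_1^2\le\ell(x)\,(2+16\Lambda)\Big(u^\top B_1u+\frac{I_2}{16\Lambda}\Big)\le18\Lambda\,\ell(x)\,u^\top\nabla^2\R\ell(x)u .
\]
Finally, $18\cdot(9/8)^2\le23$.
\end{proof}

Fix a point $x$. Let $\xi_i:=\nabla h_i(x)$ and $e_i:=h_i(x)$, with averages $\xi$ and $e$, and let $\Psi=\R(D_\varphi(x+\cdot\,,x))$. The next lemma controls the one vector $\xi_i$ in the local metric of $\Psi$ at \emph{every} point $v$. This is what replaces a regularity assumption on the Hessians.

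\begin{lemma}\label{lem:uniform}
Let $\Gamma:=5000\Lambda^2$. For all $i$ and $v$,
\begin{align}
\xi_i^\top\nabla^2\Psi(v)^{-1}\xi_i&\le\Gamma\,\big(e_i+\Psi(v)\big),\label{eq:uniform}\\
h_i(x+v)&\le2h_i(x)+108\Lambda\,D_\varphi(x+v,x).\label{eq:growth}
\end{align}
\end{lemma}

\begin{proof}
Let $b_i:=D_{h_i}(x+\cdot\,,x)\in\mathcal Q$. By \eqref{eq:hess} and the properties of $\R$,
\[
b_i\le\Psi,\qquad \nabla^2h_i(x+v)\preceq\nabla^2\Psi(v),\qquad \nabla^2\R b_i(v)\preceq\nabla^2\Psi(v).
\]
Set $X(v):=e_i+|\ip{\xi_i}v|+2\Psi(v)$. Since $h_i(x+v)=e_i+\ip{\xi_i}v+b_i(v)$, we have $h_i(x+v)+b_i(v)\le X(v)$.

Now write $\xi_i=\nabla h_i(x+v)-\nabla b_i(v)$. For the first term, apply Lemma~\ref{lem:self} at $x+v$ to $D_{f_i}(w+\cdot\,,w)$, which is at most $h_i$. For the second, apply it at $v$ to $b_i$. This gives, for all $u$ and $v$,
\begin{equation}\label{eq:two}
\ip{\xi_i}u^2\le46\Lambda\,X(v)\,u^\top\nabla^2\Psi(v)u .
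\end{equation}
Use \eqref{eq:two} at the point $sv$ with $u=v$, and note that $X(sv)\le X(v)$ for $s\in[0,1]$. Integrating against $(1-s)\,ds$ yields $\ip{\xi_i}v^2\le92\Lambda X(v)\Psi(v)$. Hence $|\ip{\xi_i}v|\le\frac12X(v)+46\Lambda\Psi(v)$, and so
\[
X(v)\le2e_i+96\Lambda\Psi(v).
\]
Inserting this in \eqref{eq:two} with $u=\nabla^2\Psi(v)^{-1}\xi_i$ proves \eqref{eq:uniform}. Since $h_i(x+v)\le X(v)$ and $\Psi(v)\le\frac98D_\varphi(x+v,x)$, it also proves \eqref{eq:growth}.
\end{proof}

\subsection{Estimating a Gradient from Compressed Messages}

\begin{lemma}\label{lem:gauss}
Let $r>0$.
\begin{enumerate}
\item[(a)] The matrix $A_r$ is well defined, $\E\|A_rG\|_r\le3r$, and $\|A_r^{-1}\xi_i\|^2\le\Gamma d\,(e_i+r)/r$ for every $i$.
\item[(b)] For reals $a_i$ and independent standard Gaussian scalars $\gamma_i$,
\[
\E\Big\|\sum_i\gamma_ia_i\xi_i\Big\|_r\le3\Big(2\Gamma r\sum_ia_i^2(e_i+r)\Big)^{1/2}.
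\]
\end{enumerate}
\end{lemma}

\begin{proof}
The conjugate $\psi$ is nonnegative and $C^2$, with $\nabla^2\psi(\zeta)=\nabla^2\Psi(\nabla\psi(\zeta))^{-1}$. This Hessian is bounded above and below by positive multiples of $I$, which justifies the differentiations and integrations by parts below. For a centered Gaussian vector $Z$, Fenchel's equality gives
\[
m(Z):=\E\ip Z{\nabla\psi(Z)}=\E\,\psi(Z)+\E\,\Psi(\nabla\psi(Z)).
\]
Both terms are nonnegative. Moreover, $\|\zeta\|_r\le r+\psi(\zeta)+\psi(-\zeta)$ by Fenchel's inequality. Together with \eqref{eq:uniform}, these facts give
\begin{equation}\label{eq:m}
\E\|Z\|_r\le r+2m(Z),\qquad \E\,\xi_i^\top\nabla^2\psi(Z)\xi_i\le\Gamma\big(e_i+m(Z)\big).
\end{equation}

(a) The objective in \eqref{eq:A} is strictly convex, and it blows up at infinity and at the boundary of the cone. So it has a unique minimizer $A=A_r$. With $|\det A|$ in place of $\det A$, the objective depends only on $AA^\top$. Hence $A_r$ is also a minimizer among all invertible matrices. Stationarity and Gaussian integration by parts give
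\[
\frac rdA^{-1}=\E\big[\nabla\psi(AG)G^\top\big]=\E\big[\nabla^2\psi(AG)\big]A .
\]
It follows that $m(AG)=r$ and $A^{-2}=\frac dr\,\E\nabla^2\psi(AG)$. Both claims now follow from \eqref{eq:m}.

(b) We may assume that some $a_i\ne0$. Define $s>0$ by $s^2\Gamma\sum_ia_i^2(e_i+r)=r/2$, and let $Z:=s\sum_i\gamma_ia_i\xi_i$. Integration by parts and \eqref{eq:m} give
\[
m(Z)=s^2\sum_ia_i^2\,\E\,\xi_i^\top\nabla^2\psi(Z)\xi_i\le s^2\Gamma\sum_ia_i^2\big(e_i+m(Z)\big)\le\tfrac12\max\big(r,m(Z)\big).
\]
Therefore $m(Z)\le r$ and $\E\|Z\|_r\le3r$. Dividing by $s$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:grad}
\textsc{Grad}$(x,\eta)$ uses $\tO\big(1+\min(\omega,\frac\omega{n\eta})\big)$ rounds. With probability at least $1-\beta_0$, its output $\hat\xi$ satisfies
\begin{equation}\label{eq:good}
|\ip{\hat\xi-\nabla h(x)}v|\le\tfrac14\big(\eta\,h(x)+D_\varphi(x+v,x)\big)\qquad\text{for all }v .
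\end{equation}
\end{lemma}

\begin{proof}
The number of rounds is read off the definition. The case $x=0$ is trivial, so let $x\ne0$. Then every $\xi_i$ is nonzero.

Suppose first that $\eta\le1/n$. By \eqref{eq:hess}, $\|\xi_i\|^2\le\frac94Le_i$. By \eqref{eq:track} and Markov's inequality, $\|\hat\xi-\xi\|^2\le\mu\eta e/8$ with probability at least $1-\beta_0$. This implies \eqref{eq:good}, because $D_\varphi(x+v,x)\ge\frac\mu2\|v\|^2$.

Now let $\eta>1/n$.

\emph{Error of one estimate.} Consider an estimate $\tilde\xi$ at level $r$. Put $z_i:=A_r^{-1}\xi_i$, and let $\tilde z_i$ be the average of the $N$ vectors $O_i^\top\mathcal C_i^t(O_iz_i)$. The errors $\tilde z_i-z_i$ are independent and centered, with second moment at most $\frac\omega N\|z_i\|^2$. By Haar invariance, the law of $\tilde z_i-z_i$ is invariant under every orthogonal map that fixes $z_i$. We can thus write
\[
\tilde z_i-z_i=\alpha_iz_i+\rho_i\theta_i,\qquad
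\E\alpha_i=0,\quad\E\alpha_i^2\le\frac\omega N,\quad\E\rho_i^2\le\frac\omega N\|z_i\|^2 ,
\]
where $\theta_i$ is uniform on the unit sphere of $z_i^\perp$ and independent of $(\alpha_i,\rho_i)$. If $d=1$, the term $\rho_i\theta_i$ is absent. Then
\[
n(\tilde\xi-\xi)=\sum_i\alpha_i\xi_i+\sum_i\rho_iA_r\theta_i .
\]
Let $V:=\Gamma r\frac\omega N\sum_i(e_i+r)$. For the first sum, symmetrization costs a factor $2$, and replacing random signs by Gaussians costs a factor $\sqrt{\pi/2}$. Lemma~\ref{lem:gauss}(b), applied conditionally on the $\alpha_i$, and Jensen's inequality then give
\[
\E\Big\|\sum_i\alpha_i\xi_i\Big\|_r\le\sqrt{2\pi}\;\E\Big\|\sum_i\gamma_i\alpha_i\xi_i\Big\|_r\le11\sqrt V .
\]
For the second sum, realize $\theta_i$ as the direction of the projection on $z_i^\perp$ of a standard Gaussian vector $G_i$, with the $G_i$ independent of each other and of the $\rho_i$. Then $\E[G_i\mid\theta_i]=c_d\theta_i$, where $c_d\ge\sqrt d/2$ is the mean of a $\chi_{d-1}$ variable. Jensen's inequality and Lemma~\ref{lem:gauss}(a) give
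\[
\E\Big\|\sum_i\rho_iA_r\theta_i\Big\|_r\le\frac2{\sqrt d}\,\E\Big\|\sum_i\rho_iA_rG_i\Big\|_r
\le\frac2{\sqrt d}\Big(\sum_i\E\rho_i^2\Big)^{1/2}\,3r\le6\sqrt V .
\]
The dimension has cancelled, and we obtain
\begin{equation}\label{eq:one}
\E\|\tilde\xi-\xi\|_r\le17\sqrt{\frac{\Gamma\omega}{nN}\,r\,(e+r)} .
\end{equation}

\emph{Selection of the level.} We have $\frac\mu2\|x\|^2\le e\le L\|x\|^2$. So there is a smallest index $j^*\le\bar\jmath$ with $r_{j^*}\ge\eta e/2$, and it satisfies $r_{j^*}\le\eta e$. For $j\ge j^*$ we have $e+r_j\le3r_j/\eta$. If $C$ is large enough, the right side of \eqref{eq:one} is then at most $r_j/40$. Each estimate at such a level is therefore within $r_j/10$ of $\xi$ with probability at least $3/4$. By Hoeffding's inequality, with probability at least $1-(\bar\jmath+1)\exp(-J/8)\ge1-\beta_0$, we have $\xi\in\mathcal S_j$ for all $j\ge j^*$.

On this event, the output $\hat\xi$ also lies in $\mathcal S_{j^*}$. Two strict majorities share an estimate, so $\|\hat\xi-\xi\|_r\le r/5$ for $r=r_{j^*}$. Since $\Psi$ is convex and $\Psi(0)=0$, every $v$ satisfies $\Psi\big(\frac{r}{r+\Psi(v)}v\big)\le r$. Consequently
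\[
|\ip{\hat\xi-\xi}v|\le\tfrac15\big(r+\Psi(v)\big)\le\tfrac15\big(\eta e+\tfrac98D_\varphi(x+v,x)\big),
\]
which implies \eqref{eq:good}.
\end{proof}

\textbf{The corrected run.} For the analysis only, replace the output of \textsc{Grad} by $\nabla h(x)$ whenever it violates \eqref{eq:good}. By the choice of $\beta_0$ and a union bound, this corrected run coincides with the true run with probability at least $1-\beta/2$. All accuracy statements below refer to the corrected run, in which \eqref{eq:good} always holds. The bounds on the number of rounds hold for both runs.

\subsection{Proximal Points}

\begin{lemma}\label{lem:prox}
Let $p=p(c)$. The output $\hat p$ of \textsc{Prox}$(c,\eta)$ satisfies $\lambda\|\hat p-p\|^2\le\eta\,h(p)$. The routine uses $\tO\big(1+\min(\omega,\frac\omega{n\eta})\big)$ rounds.
\end{lemma}

\begin{proof}
Let $P:=S+\frac\lambda2\|\cdot-c\|^2$ and $\eta':=\eta/(216\Lambda)$. By \eqref{eq:hess} and $\lambda=3\delta$, we have $\nabla^2P\preceq\nabla^2H\preceq2\nabla^2P$. Consider one step from $x$ to $x^+$, with error $\zeta:=\hat\xi-\nabla h(x)$. The optimality conditions for $x^+$ and $p$ give
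\begin{align*}
\ip{\nabla P(x)+\zeta}{x^+-p}&=2D_H(p,x)-2D_H(p,x^+)-2D_H(x^+,x),\\
\ip{\nabla P(x)}{x^+-p}&=D_P(x^+,p)-D_P(x^+,x)+D_P(p,x).
\end{align*}
Applying \eqref{eq:good} to $x^+-x$ and to $p-x$ yields
\[
|\ip\zeta{x^+-p}|\le\tfrac{\eta'}2h(x)+\tfrac14D_H(x^+,x)+\tfrac14D_H(p,x).
\]
Let $Y(x):=2D_H(p,x)+D_P(x,p)$. The three relations and $\frac12D_H\le D_P\le D_H$ imply
\[
Y(x^+)\le\tfrac74D_H(p,x)+\tfrac{\eta'}2h(x).
\]
Averaging \eqref{eq:growth} over $i$, with base point $p$, gives $h(x)\le2h(p)+216\Lambda D_P(x,p)$. Hence
\[
Y(x^+)\le\tfrac78Y(x)+\eta'h(p).
\]
Since $\nabla^2H\preceq5LI$, we have $Y(0)\le\frac{15}2L\|p\|^2\le15\kappa h(p)$. After the prescribed number of steps, $Y(\hat p)\le(\eta/2+8\eta')h(p)\le\eta h(p)$. Finally, $Y(\hat p)\ge\lambda\|\hat p-p\|^2$. The number of rounds follows from Lemma~\ref{lem:grad}.
\end{proof}

\begin{lemma}\label{lem:debias}
Let $p=p(c)$. The output $\hat p$ of \textsc{Debias}$(c,\eta)$ satisfies
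\[
\lambda\,\E\|\hat p-p\|^2\le\eta\,h(p),\qquad\lambda\,\|\E\hat p-p\|^2\le\eta^2h(p).
\]
The routine uses $\tO(1+\frac\omega{n\eta})$ rounds in expectation.
\end{lemma}

\begin{proof}
We may regard $p^{(0)},\dots,p^{(m)}$ as all defined and independent of $j$, with only the first $j+1$ of them computed. Telescoping gives $\E\hat p=\E p^{(m)}$. The bias bound follows from Lemma~\ref{lem:prox} and $\eta_m\le\eta^2$. The same lemma gives $\lambda\|p^{(k)}-p^{(k-1)}\|^2\le6\eta_kh(p)$, so
\[
\lambda\,\E\|\hat p-p\|^2\le\Big(2\eta_0+12\sum_{k=1}^m2^k\eta_k\Big)h(p)\le14m\,\eta_0\,h(p)=\eta\,h(p).
\]
The point $p^{(k)}$ is computed with probability at most $2^{1-k}$, and costs $\tO(1+2^k\frac\omega{n\eta})$ rounds. Summing over $k\le m$ completes the proof.
\end{proof}

\subsection{One Epoch}

For a state $(w,u_1,\dots,u_n)$, define
\[
\Delta:=D_f(x^\star,w),\qquad U:=\frac1n\sum_i\|u_i-\nabla f_i(w)\|^2,\qquad\Upsilon:=\Delta+\frac{4U}\mu .
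\]
A superscript $+$ denotes the value after one epoch.

\begin{lemma}\label{lem:epoch}
We have $\E\Upsilon^+\le\frac12\Upsilon$. An epoch uses $\tO(T+\omega T^2/n+\omega)$ rounds in expectation.
\end{lemma}

\begin{proof}
The number of rounds follows from Lemmas~\ref{lem:prox} and~\ref{lem:debias}.

\emph{Step 1: a lower bound on the surrogate.} Let $x^\circ:=x^\star-w$, $\ell:=D_f(w+\cdot\,,w)$ and $b:=\bar u-\nabla f(w)$. Then $\|b\|^2\le U$, $h=\R\ell$, and
\[
S(x)=f(w+x)-f(w)+\ip bx+h(x)-\ell(x).
\]
By \eqref{eq:sandwich}, $h/17\le h-\ell\le\ell/8$. With the strong convexity of $f$, this gives
\[
S(x)-S(x^\circ)\ge\frac\mu2\|x-x^\circ\|^2+\ip b{x-x^\circ}+\frac{h(x)}{17}-\frac\Delta8 .
\]
Setting $B:=\frac\Delta8+\frac U{2\mu}$ and $\underline S:=S(x^\circ)-B$, we conclude that
\begin{equation}\label{eq:lower}
S(x)-\underline S\ge h(x)/17\ge0\qquad\text{for all }x .
\end{equation}

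\emph{Step 2: the accelerated loop.} Let $a_t:=\frac t{4\lambda}$ and $\Sigma_t:=\sum_{j\le t}a_j=\frac{t(t+1)}{8\lambda}$. Then $a_t^2\le\frac{\Sigma_t}{2\lambda}$ and $\Sigma_tc_t=\Sigma_{t-1}y_{t-1}+a_tz_{t-1}$. Define
\[
p_t:=p(c_t),\quad s_t:=\lambda(c_t-p_t),\quad\nu_t:=y_t-p_t,\quad\Theta_t:=S(p_t)-\underline S,\quad D_t:=D_S(x^\circ,p_t).
\]
Let $M(c):=\min_x\{S(x)+\frac\lambda2\|x-c\|^2\}$. This function is convex, $M\ge\underline S$, and $\nabla M(c_t)=\nabla S(p_t)=s_t$. Therefore
\begin{align*}
M(y_{t-1})&\ge S(p_t)+\tfrac1{2\lambda}\|s_t\|^2+\ip{s_t}{y_{t-1}-c_t},\\
S(x^\circ)&=S(p_t)+\tfrac1\lambda\|s_t\|^2+\ip{s_t}{x^\circ-c_t}+D_t .
\end{align*}
Let $Z_t:=\frac12\|z_t-x^\circ\|^2$. Since $z_t=z_{t-1}-a_t(s_t-\lambda\nu_t)$,
\[
Z_t\le Z_{t-1}+a_t\ip{s_t-\lambda\nu_t}{x^\circ-z_{t-1}}+\tfrac{\Sigma_t}{2\lambda}\|s_t\|^2+\tfrac{\lambda\Sigma_t}2\|\nu_t\|^2 .
\]
Combine this with the two preceding relations, weighted by $\Sigma_{t-1}$ and $a_t$. The terms in $s_t$ cancel or have the favorable sign, and
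\begin{equation}\label{eq:step}
\Sigma_t\Theta_t+Z_t+a_tD_t\le\Sigma_{t-1}\big(M(y_{t-1})-\underline S\big)+Z_{t-1}+a_tB+a_t\lambda\ip{\nu_t}{z_{t-1}-x^\circ}+\tfrac{\lambda\Sigma_t}2\|\nu_t\|^2 .
\end{equation}
Let $\chi:=\frac1{5T}$, and let $\E_t$ be the expectation conditional on the past before $y_t$ is computed. Lemma~\ref{lem:debias} and \eqref{eq:lower} give
\[
\lambda\,\E_t\|\nu_t\|^2\le\chi\Theta_t,\qquad\lambda\,\|\E_t\nu_t\|^2\le\chi^2\Theta_t .
\]
By Young's inequality, the last two terms of \eqref{eq:step} thus have conditional expectation at most $\chi Z_{t-1}+\frac34\chi\Sigma_t\Theta_t$. Define
\[
W_t:=\E\Big[\Sigma_t\big(M(y_t)-\underline S\big)+Z_t+\sum_{j\le t}a_jD_j\Big],\qquad
Q_t:=\E\Big[\Sigma_t\Theta_t+Z_t+\sum_{j\le t}a_jD_j\Big].
\]
All terms are nonnegative. They are finite because, given the initial state, the iterates of the corrected run are bounded. Taking expectations in \eqref{eq:step} gives
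\[
(1-\tfrac34\chi)Q_t\le(1+\chi)W_{t-1}+a_tB .
\]
Also $M(y_t)\le S(p_t)+\frac\lambda2\|\nu_t\|^2$, so $W_t\le(1+\frac\chi2)Q_t$. It follows that $W_t\le\exp(3\chi)(W_{t-1}+a_tB)$. Since $\exp(3\chi T)\le2$, we get $W_T\le\|x^\circ\|^2+2\Sigma_TB$. Now $\Pr(\tau=t)=a_t/\Sigma_T$, $\Sigma_T\ge32/\mu$ and $\|x^\circ\|^2\le2\Delta/\mu$. Hence
\begin{equation}\label{eq:Dtau}
\E D_\tau\le\frac{W_T}{\Sigma_T}\le\frac5{16}\Delta+\frac U\mu .
\end{equation}

\emph{Step 3: the new anchor.} Since $\nabla^2h\succeq\nabla^2\ell$, we have $D_f(x^\star,w+p_\tau)\le D_\tau$. In particular,
\[
h(p_\tau)\le L\|p_\tau\|^2\le4\kappa(\Delta+D_\tau).
\]
The gradient of $y\mapsto D_f(x^\star,y)$ is $\nabla^2f(y)(y-x^\star)$, so the square root of this function is $L/\sqrt{2\mu}$-Lipschitz. Lemma~\ref{lem:prox} with $\eta=10^{-3}\kappa^{-3}$, together with $\lambda\ge3\mu$, now gives
\[
\sqrt{\Delta^+}\le\sqrt{D_\tau}+\sqrt{10^{-3}(\Delta+D_\tau)} .
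\]
Thus $\Delta^+\le1.1D_\tau+0.011(\Delta+D_\tau)$, and \eqref{eq:Dtau} yields $\E\Delta^+\le0.4\Delta+1.2U/\mu$.

\emph{Step 4: the control variates.} We have $\|w^+-w\|^2\le4(\Delta+\Delta^+)/\mu$. By \eqref{eq:track},
\[
\frac4\mu\,\E U^+\le\frac{4\cdot10^{-3}}{\mu\kappa^2}\Big(2U+2L^2\,\E\|w^+-w\|^2\Big)\le0.008\,\frac U\mu+0.032\,(\Delta+\E\Delta^+).
\]
Adding the last two bounds gives $\E\Upsilon^+\le0.45\Delta+1.3U/\mu\le\frac12\Upsilon$.
\end{proof}

\subsection{The Outer Loop}

The regularized functions in Algorithm~\ref{alg:main} satisfy Assumption~\ref{ass:f} with constants $\mu+\sigma$, $\delta+\sigma$ and $L+\sigma\le2L$. Their condition number is at most $\kappa$. Their average is minimized at
\[
p^k:=\operatorname*{argmin}_x\Big\{f(x)+\frac\sigma2\|x-c^k\|^2\Big\}.
\]
The shifts of the $u_i$ ensure that $U$ has the same value for the original and the regularized functions. Let $U^k$ be this value at the start of iteration $k$. For the regularized problem, $\Upsilon$ lies between $\frac\mu2$ and $4\kappa L$ times $\|w-p^k\|^2+U/L^2$. Lemma~\ref{lem:epoch} and the prescribed number of epochs therefore give
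\begin{equation}\label{eq:inner}
\E\Big[\|x^{k+1}-p^k\|^2+\frac{U^{k+1}}{L^2}\Big]\le\Big(\frac{q^2}{24}\Big)^2\,\E\Big[\|x^k-p^k\|^2+\frac{U^k}{L^2}\Big].
\end{equation}

Let $F(c):=\min_x\{f(x)+\frac\sigma2\|x-c\|^2\}$. This function is $\sigma$-smooth and $\sigma q^2$-strongly convex, it is minimized at $x^\star$, and $p^k=c^k-\nabla F(c^k)/\sigma$. Define
\[
\mathcal E(x,v):=\Big(\frac{F(x)-F(x^\star)}\sigma+\frac{q^2}2\|v-x^\star\|^2\Big)^{1/2}.
\]
We use the standard one-step inequality for Nesterov's method with constant momentum \cite[Chapter 4]{accel}. It states that, for any $\sigma$-smooth and $\sigma q^2$-strongly convex $F$ and any $x,v$, the points $c=\frac{x+qv}{1+q}$ and $p=c-\nabla F(c)/\sigma$ satisfy
\[
\mathcal E\big(p,\ x+(p-x)/q\big)^2\le(1-q)\,\mathcal E(x,v)^2 .
\]
The function $\sqrt{F-F(x^\star)}$ is $\sqrt{\sigma/2}$-Lipschitz. So the map $p\mapsto\mathcal E(p,x+(p-x)/q)$ is $1$-Lipschitz, and
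\[
\mathcal E(x^{k+1},v^{k+1})\le(1-q/2)\,\mathcal E(x^k,v^k)+\|x^{k+1}-p^k\| .
\]
Both $x^k$ and $v^k$ are within $\sqrt2\,\mathcal E(x^k,v^k)/q$ of $x^\star$. The same holds for their convex combination $c^k$, and for $p^k$ because the proximal map is nonexpansive and fixes $x^\star$. Hence $\|x^k-p^k\|\le3\mathcal E(x^k,v^k)/q$.

Let $\mathsf a_k:=(\E\,\mathcal E(x^k,v^k)^2)^{1/2}$ and $\mathsf b_k:=(\E U^k)^{1/2}/L$. Minkowski's inequality and \eqref{eq:inner} give
\[
\mathsf a_{k+1}+\mathsf b_{k+1}\le\Big(1-\frac q2\Big)\mathsf a_k+\frac{q^2}{12}\Big(\frac{3\mathsf a_k}q+\mathsf b_k\Big)\le\Big(1-\frac q4\Big)(\mathsf a_k+\mathsf b_k).
\]
Since $\mathsf a_0\le\|x^0-x^\star\|$, we have $(\mathsf a_0+\mathsf b_0)^2\le2R_0^2$. Therefore
\[
\E\|x^K-x^\star\|^2\le\frac4{q^2}\exp(-qK/2)\,R_0^2\le\frac{\epsilon\beta}2R_0^2 .
\]
By Markov's inequality, the corrected run reaches the required accuracy with probability at least $1-\beta/2$. The true run does so with probability at least $1-\beta$.

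It remains to count the communication. In the regularized epochs, $T^2=\mathcal O\big(\frac{\delta+\sigma}{\mu+\sigma}\big)$. Because $\sigma=\delta/n$, this is both $\mathcal O(n)$ and $\mathcal O(q^2\kappa_\delta)$. By Lemma~\ref{lem:epoch}, an epoch thus costs $\tO(q\sqrt{\kappa_\delta}+\omega)$ rounds in expectation. There are $\tO(q^{-1}\log\epsilon^{-1})$ epochs, and $q^{-1}\le1+\sqrt{\kappa_\delta/n}$. Their product is \eqref{eq:main}.

An epoch makes $\tO(T)$ calls to \textsc{Grad}, so there are $\tO(\sqrt{\kappa_\delta}\log\epsilon^{-1})$ calls in all. The only vectors broadcast are their query points, the anchors and the centers $c^k$. Finally, $q^{-1}$ and every $\eta^{-1}$ that occurs are bounded by a polynomial in $\kappa$, and $\beta_0^{-1}$ is bounded by a polynomial in $\kappa$, $\beta^{-1}$ and $\log\epsilon^{-1}$. The hidden factors therefore have the stated form. \qed

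\end{document}
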